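# A Short Proof of Linear Convergence for Robust Matrix Completion via Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the linear convergence theorem of Cai and Li for robust matrix completion. The proof follows the error of the fitted matrix and needs no perturbation theory for its factors. Under the independence used in the original argument, three elementary lemmas and Markov's inequality give the published rate. The same lemmas also cover a sample shared by both least squares steps. For very tall matrices the published rate needs a condition on the incoherence parameter, and we show by an example that it is false without one.

## 1 Introduction

In *robust matrix completion* (RMC), one sees the entries of $M=L_*+S_*\in\mathbb R^{m\times n}$ on an index set $\Omega$ and wants to find the low rank part $L_*$ and the sparse part $S_*$. The case $S_*=0$ is matrix completion (Candès and Recht, 2009). The case of full observation is robust principal component analysis (Candès et al., 2011).

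Nonconvex methods for RMC include gradient descent on the factors (Yi et al., 2016) and projected gradient descent with thresholding (Cherapanamjeri et al., 2017; Wang and Wei, 2024). For matrix completion, Jain et al. (2013) and Hardt (2014) analyze alternating least squares as a noisy subspace iteration, with fresh samples in each step.

Cai and Li (2020), cited below as [CL], treat RMC as a system of bilinear equations. They alternate least squares fits with the removal of outliers. Their main result, Theorem 5, states that the spectral norm of the residual contracts by an explicit factor $\psi$.

Their proof is the only one we know. It passes through two other theorems and nine lemmas, and two of its steps are invalid. The proof of their Theorem 3 sets the variance of a nonzero random matrix to zero. Their Lemma 6 identifies best approximations in the spectral and Frobenius norms, which already differ when $\operatorname{diag}(1,0,0)$ is approximated by multiples of $I$.

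**Contribution.** We prove the contraction without using any result of [CL]. Three observations shorten the argument.

1. The residual equals the error in $L_*$ up to a factor $1\pm2\epsilon$, where $\epsilon$ is the outlier parameter of [CL]. This replaces their lower bound through canonical angles and their Lemma 6.
2. One normal equation treats both fits, and a second moment bounds its sampling error.
3. The identity (1) below carries the error from the first fit to the second. No singular value of an iterate is estimated, and no entrywise error bound is needed between the fits.

We obtain the published $\psi$ for $m=O(n)$. We also obtain it for all $m\ge n$ with the incoherence parameter supplied by the initialization theorem of [CL]. In the remaining cases our rate falls short of the printed one: it has $\sqrt n$ in place of $\sqrt m$ in the sampling term. Example 1 shows that the printed statement is false without some such restriction.

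The tools are known. The thresholding estimate in Lemma 1 is that of [CL, Lemmas 11 and 13], and we reprove it. Combining a normal equation with a second moment is standard for sampled least squares (Drineas and Mahoney, 2018). For a shared sample we use the tangent space estimate of Candès and Recht (2009), proved in the manner of Gross (2011) and Recht (2011). We extend it to nearby subspaces as in Wei et al. (2016, Lemma 4.2).

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary Sections 5 and 6.

**Notation.** We write $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest row norm. The inner product is $\langle A,B\rangle=\operatorname{trace}(A^TB)$, and norms of linear maps on matrices refer to it. The map $\Pi_\Omega$ sets the entries outside $\Omega$ to zero. A Bernoulli($q$) set contains each position independently with probability $q$. The compact SVD of $L_*$ is $U_*\Sigma_*V_*^T$, with rank $r$, smallest singular value $\sigma_{r*}$ and condition number $\kappa$.

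## 2 Algorithm

Let $\mathcal T_s$ keep the $s$ observed entries of largest magnitude and set the others to zero. As in [CL, Theorem 5], the working rank is $r$ throughout. Write $L_t=X_t\Sigma_tY_t^T$, where $X_t$ and $Y_t$ have orthonormal columns. The starting point $L_1$ is the rank $r$ truncated SVD of $\frac{mn}{|\Omega|-s}(\Pi_\Omega M-\mathcal T_s(\Pi_\Omega M))$. One iteration has three steps.

1. **Outlier removal.** Set $S_t=\mathcal T_s(\Pi_\Omega(M-L_t))$ and $\Omega_t=\Omega\setminus\operatorname{supp}(S_t)$.
2. **First fit.** Let $\widetilde X_{t+1}$ minimize $\|\Pi_{\Omega_t}(M-S_t-XY_t^T)\|_F$, and let $\widehat X_{t+1}$ be its orthonormal QR factor.
3. **Second fit.** Let $\widetilde Y_{t+1}$ minimize $\|\Pi_{\Omega_t}(M-S_t-\widehat X_{t+1}Y^T)\|_F$, and set $L_{t+1}=\widehat X_{t+1}\widetilde Y_{t+1}^T$.

Since $S_t$ vanishes on $\Omega_t$, these are also fits to $M$. We keep $M-S_t$, the form analyzed in [CL].

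## 3 Convergence

Denote the residual and the sines of the largest canonical angles by
$$
d_t=\|M-S_t-L_t\|,\qquad \theta_{x,t}=\|(I-X_tX_t^T)U_*\|,\qquad \theta_{y,t}=\|(I-Y_tY_t^T)V_*\|.
$$

### 3.1 Full observation case

This case shows the idea. If $\theta_{y,t}<1$, then
$$
L_*=L_*Y_t\,(V_*^TY_t)^{-1}V_*^T,\qquad \|(V_*^TY_t)^{-1}\|=(1-\theta_{y,t}^2)^{-1/2}.\tag{1}
$$
So a subspace that nearly contains the columns of $L_*Y_t$ nearly contains those of $L_*$. If every entry is used and $S_t=S_*$, the first fit returns $L_*Y_t$, and the second returns $L_*$. In general, we only have to bound the distance from each fit to the corresponding projection of $L_*$.

### 3.2 Partial observation case

Let $m\ge n$. Theorem 5 of [CL] makes the following assumptions.

- **(A1)** $\|U_*\|_{2,\infty}^2\le\mu r/m$ and $\|V_*\|_{2,\infty}^2\le\mu r/n$.
- **(A2)** At most a fraction $\varrho$ of each row and column of $S_*$ is nonzero.
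- **(A3)** $\Omega$ is a Bernoulli($p$) set.
- **(A4)** For some $\sigma>0$ and all $X,Y$, we have $\|\Pi_{\Omega_t}(XY_t^T)\|\ge\sigma\|X\|$ and $\|\Pi_{\Omega_t}(\widehat X_{t+1}Y^T)\|\ge\sigma\|Y\|$.

In (A4), [CL] prints $\widehat X_t$, but the factor that the algorithm pairs with $\Omega_t$ is $\widehat X_{t+1}$. Their theorem also inherits two conditions.

- **(A5)** $\operatorname{supp}(S_*)\subset\Omega$ and $|\operatorname{supp}(S_*)|\le s\le p\varrho mn$.
- **(A6)** $\|L_*-L_k\|_{\max}\le c\|L_*\|\theta_{y,k}\sqrt{\mu r/m}$ for $k=t,t+1$.

Condition (A5) is used in the proofs of their Lemmas 11 and 12. Condition (A6) comes from their Theorem 4 and defines the constant $c$, which is common to all iterations. Their other constants are
$$
p'=p(1-\varrho),\qquad \ell=\tfrac23\log(m+n)+5,\qquad r_s=\inf_{k:\,S_k\ne S_*}\frac{\|S_k-S_*\|_F^2}{\|S_k-S_*\|^2},
$$
$$
\epsilon=c\kappa\sqrt{\frac{2s\mu r}{mr_s}},\qquad C=\frac{\ell\sqrt{\mu'rp'}}{\sigma^2}\big(1+2c\sqrt{2p\varrho n}\big)\sqrt{\mu r}.
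$$
Here $\mu'$ is an incoherence parameter for the iterates, specified in Theorem 2. If $s=0$, then $\epsilon=0$ and (A6) is not needed. The published rate is $\psi(C\kappa/\sqrt m)$, where
$$
\psi(\beta)=\frac{2\sqrt2\,\big(\kappa+2\epsilon\sqrt{\mu r/m}+\beta\big)\big(8\epsilon(\kappa+\sqrt2\epsilon)+\sqrt2\beta\big)}{\big(1-4\sqrt2\epsilon\sqrt{\mu r/m}\big)(1-2\epsilon-\beta)}.
$$
Whenever $\psi(\beta)$ is used, both factors of its denominator are assumed positive, as they tacitly are in [CL].

Finally, [CL] models $\Omega_t$ as a Bernoulli($p'$) set without saying what it is independent of. We treat two precise forms of this hypothesis.

- **(M1)** Each fit uses its own Bernoulli($p'$) set, independent of everything computed before that fit. In (A4), $\Omega_t$ means the set used by the fit in question.
- **(M2)** Both fits use the same Bernoulli($p'$) set $\Omega_t$. Either it is independent of $S_*-S_t$, or $S_*-S_t$ vanishes on it. No independence from $Y_t$ or $\widehat X_{t+1}$ is required.

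The proof in [CL] treats $M-S_t$ and the fixed factor as nonrandom in each fit, which amounts to (M1). Model (M2) is closer to the algorithm, and it holds exactly when $s=\varrho=0$.

Some hypotheses, such as (A4), are themselves random events. By the *failure probability* we mean the probability that the hypotheses hold and the conclusion does not.

**Theorem 1.** *Assume (A1)–(A6). Fix $K>0$, let $\nu>0$, and put*
$$
\beta=\frac{K\nu\sqrt{p'}}{\sigma^2}\,\kappa\sqrt{\mu r}\,\big(1+2c\sqrt{2p\varrho n}\big).
$$
*Then*
$$
d_{t+1}\le\psi(\beta)\,d_t,\qquad\theta_{y,t+1}\le\psi(\beta)\,\theta_{y,t}\tag{2}
$$
*in each of the following cases.*

*(i) (M1) holds, $\theta_{y,t}\le1/\sqrt2$, and $\|Y_t\|_{2,\infty},\|\widehat X_{t+1}\|_{2,\infty}\le\nu$. The failure probability is at most $1/(2K^2)$.*

*(ii) (M2) holds, $K\ge12$, and $\theta_{y,t},\|Y_t\|_{2,\infty},\|U_*\|_{2,\infty},\|V_*\|_{2,\infty}\le\nu$. The failure probability is at most $9/K^2+2(m+n)re^{-K^2/7}$.*

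The numbers $\nu,\sigma,c,r_s$ may depend on the run. A choice of $K$ and $\nu$ now gives the theorem of Cai and Li. Their paper describes $\mu'$ in three ways, and we treat each.

**Theorem 2** (Theorem 5 of [CL]). *Assume (A1)–(A6), and let $\psi=\psi(C\kappa/\sqrt m)$. In each case below, with failure probability tending to zero as $m\to\infty$,*
$$
\|M-S_{t+1}-X_{t+1}\Sigma_{t+1}Y_{t+1}^T\|\le\psi\,\|M-S_t-X_t\Sigma_tY_t^T\|.
$$

*(a) $m=O(n)$, (M1) holds, and $\theta_{y,t}\le1/\sqrt2$. As in [CL, Theorem 4], $\mu'$ is any number with $\|Y_t\|_{2,\infty},\|\widehat X_{t+1}\|_{2,\infty}\le\sqrt{\mu'r/n}$.*

*(b) $m=O(n)$, (M2) holds, and $\theta_{y,t}\le\theta_{y,1}$. As in [CL, Definition 1], every orthonormal $U$ with $\|\sin\Theta(U,U_*)\|\le\theta_{x,1}$ has $\|U\|_{2,\infty}^2\le\mu'r/m$, and every orthonormal $V$ with $\|\sin\Theta(V,V_*)\|\le\theta_{y,1}$ has $\|V\|_{2,\infty}^2\le\mu'r/n$.*

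*(c) $m\ge n$ is arbitrary, (M2) holds, $\theta_{y,t}\le\theta_{y,1}$, and $\sqrt{\mu'r/m}\ge\sqrt{\mu r/n}+\theta_{y,1}$.*

**Remark 1.** Case (c) covers the parameter $\mu_1=2(\mu+\mu_1')$ in the setting of [CL, Theorem 2]. There $\omega=\sqrt{\mu_1'r/m}$ bounds $\theta_{y,1}$ and is at least $18\mu r\kappa\sqrt{\alpha/(p'n)}$. For a confidence parameter $\alpha\ge1$, this gives
$$
\sqrt{\mu r/n}+\theta_{y,1}\le\tfrac{19}{18}\omega\le\sqrt{\mu_1r/m}.
$$

**Remark 2.** The angle conditions are those of [CL, Theorem 4 and Remark 6]. In (b) and (c) they are trivial at $t=1$. If $\psi<1$, then (2) passes them on to the next iteration, and the failure probabilities add. When $s=\varrho=0$ in (b) or (c), one event serves all iterations. By Lemma 1, linear decay of $d_t$ gives linear decay of $\|L_t-L_*\|$ and $\|S_t-S_*\|$.

The restriction on $m/n$ in (a) is absent from [CL]. With that meaning of $\mu'$, the printed statement fails even without outliers.

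**Example 1.** Let $n$ be even, $m=n^4$, $r=1$, $s=\varrho=0$ and $p=1/2$. Choose signs $\tau_j=\pm1$ with sum zero, and let $L_*=uv^T$ with
$$
u_i=m^{-1/2},\qquad v_j=\sqrt{(1-\tau_j/2)/n}.
$$
Run the algorithm of Section 2. With probability tending to one, the first iteration satisfies (A4) with $\sigma=1/9$, and it satisfies the angle and incoherence conditions of (a) with $\mu'=2$. Thus $\psi=O(n^{-2}\log n)$. Nevertheless $d_2\ge n^{-3/2}d_1/80$.

**Remark 3.** For arbitrary $m\ge n$, cases (a) and (b) hold with the rate $\psi(C\kappa/\sqrt n)$. We do not decide whether the larger $\mu'$ of case (b) gives the printed rate for very tall matrices.

## 4 Conclusion

The contraction theorem of Cai and Li follows from a thresholding estimate, a normal equation and the identity (1). Randomness enters through a single inequality, which can be verified for fresh samples or for a shared one. Like the original, the result is conditional on (A4), (A6) and the Bernoulli model for $\Omega_t$. That model is an idealization when outliers are present.

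# Supplementary Materials

## 5 Preliminary lemmas

This section is deterministic. Scale $M$ so that $\sigma_{r*}=1$ and $\|L_*\|=\kappa$. Note that $\kappa,\mu\ge1$. Put
$$
\theta=\theta_{y,t},\qquad a=2\epsilon+2\beta+4\epsilon\beta.
$$
Since $2\epsilon+\beta<1$, we have $a\le6\epsilon+2\beta$. Also $4\epsilon\beta\le1/2$, so $a\le5/2$.

The first lemma reduces the residual to the error in $L_*$.

**Lemma 1.** *For $k=t,t+1$,*
$$
\|S_*-S_k\|_F\le2c\kappa\sqrt{2s\mu r/m}\;\theta_{y,k},\qquad\|S_*-S_k\|\le2\epsilon\theta_{y,k},\qquad\theta_{y,k}\le\|L_*-L_k\|.
$$
*Consequently $(1-2\epsilon)\|L_*-L_k\|\le d_k\le(1+2\epsilon)\|L_*-L_k\|$.*

*Proof.* Let $\eta=\|L_*-L_k\|_{\max}$. At a position selected by $\mathcal T_s$, the matrix $S_*-S_k$ agrees with $L_k-L_*$, so its entry is at most $\eta$ in magnitude.

If a corrupted position is not selected, then by (A5) some uncorrupted position is selected. The entry of $|M-L_k|$ is at most $\eta$ at the latter position, hence also at the former. So the missed entry of $S_*$ is at most $2\eta$ in magnitude.

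Thus $S_*-S_k$ has at most $2s$ nonzero entries, each bounded by $2\eta$. Now (A6) gives the first inequality, and the definition of $r_s$ gives the second. For the third,
$$
\theta_{y,k}\le\|L_*(I-Y_kY_k^T)\|=\|(L_*-L_k)(I-Y_kY_k^T)\|\le\|L_*-L_k\|.
$$
The last claim follows from $M-S_k-L_k=(L_*-L_k)+(S_*-S_k)$. ∎

The next lemma treats both fits at once. Each fit produces a matrix $F$ in a subspace $\mathcal S$, whose orthogonal projection we call $\mathcal Q$.

| | $\mathcal S$ | $\mathcal QA$ | $F$ | $\vartheta$ |
|---|---|---|---|---|
| First fit | $\{XY_t^T\}$ | $AY_tY_t^T$ | $\widetilde X_{t+1}Y_t^T$ | $\theta$ |
| Second fit | $\{\widehat X_{t+1}Y^T\}$ | $\widehat X_{t+1}\widehat X_{t+1}^TA$ | $L_{t+1}$ | $\theta_{x,t+1}$ |

Let $\Pi$ be the sampling map of the fit, and put $\mathcal N=\Pi-p'\mathcal I$. Let $G=S_*-S_t$, except in the second alternative of (M2), where we take $G=0$. In all cases $F$ minimizes $\|\Pi(L_*+G-F)\|_F$ over $\mathcal S$. Put
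$$
R=(\mathcal I-\mathcal Q)(L_*+G)=(L_*-\mathcal QL_*)+G-\mathcal QG.
$$

Apply (A4) to factors with a single nonzero row, for which the spectral and Frobenius norms agree. Summing the squares gives
$$
\|\Pi H\|_F\ge\sigma\|H\|_F\qquad(H\in\mathcal S).\tag{3}
$$
Call the fit *good* if
$$
\|\mathcal Q\mathcal NR\|_F\le2K\nu\sqrt{p'}\,\big(\|L_*-\mathcal QL_*\|_F+\|G\|_F+\|\mathcal QG\|_F\big).\tag{4}
$$

**Lemma 2.** *A good fit satisfies $\|F-\mathcal QL_*\|\le(2\epsilon+4\epsilon\beta)\theta+2\beta\max\{\theta,\vartheta\}$.*

*Proof.* Let $H=F-\mathcal Q(L_*+G)\in\mathcal S$. The normal equation gives $\langle\Pi(R-H),H\rangle=0$, and $R$ is orthogonal to $\mathcal S$. Hence
$$
\sigma^2\|H\|_F^2\le\|\Pi H\|_F^2=\langle\Pi R,H\rangle=\langle\mathcal NR,H\rangle\le\|\mathcal Q\mathcal NR\|_F\|H\|_F.
$$
The matrices $L_*-\mathcal QL_*$ and $\mathcal QG$ have rank at most $r$. By Lemma 1 and $s\le p\varrho mn$, the three norms on the right of (4) are therefore at most
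$$
\kappa\sqrt r\,\vartheta,\qquad 2c\kappa\sqrt{2p\varrho n\mu r}\;\theta,\qquad2\epsilon\sqrt r\,\theta.
$$
By the definition of $\beta$, we get $\|H\|_F\le2\beta\max\{\theta,\vartheta\}+4\epsilon\beta\theta$. Finally, $F-\mathcal QL_*=H+\mathcal QG$ and $\|\mathcal QG\|\le2\epsilon\theta$. ∎

The last lemma joins the two fits.

**Lemma 3.** *Let $\theta\le1/\sqrt2$ and $h=a\theta/\sqrt{1-\theta^2}$. If the first fit is good, then $\theta_{x,t+1}\le h$. If both fits are good, then (2) holds.*

*Proof.* Let $P=\widehat X_{t+1}\widehat X_{t+1}^T$. Lemma 2 gives $\|\widetilde X_{t+1}-L_*Y_t\|\le a\theta$. Since $(I-P)\widetilde X_{t+1}=0$, we have $\|(I-P)L_*Y_t\|\le a\theta$. By (1),
$$
\theta_{x,t+1}\le\|(I-P)L_*\|\le h.
$$
For the second fit, Lemma 2 now gives
$$
\|L_{t+1}-PL_*\|\le a\theta+2\beta h\le(1+2\beta)h.
$$
The matrices $(I-P)L_*$ and $PL_*-L_{t+1}$ have orthogonal column spaces, so
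$$
\|L_*-L_{t+1}\|\le\sqrt2(1+2\beta)h\le2a(1+2\beta)\theta.
$$
By Lemma 1, $d_t\ge(1-2\epsilon)\theta$, and both inequalities in (2) hold with the factor
$$
\psi_0=2a(1+2\epsilon)\cdot\frac{1+2\beta}{1-2\epsilon}.
$$

It remains to compare constants. Using $\beta<1\le\kappa$,
$$
2a(1+2\epsilon)\le(12\epsilon+4\beta)(1+2\epsilon)\le20\epsilon+24\epsilon^2+4\beta\le2\sqrt2\big(8\epsilon(\kappa+\sqrt2\epsilon)+\sqrt2\beta\big).
$$
Subtracting $\beta$ from both terms of a fraction that is at least one does not decrease it, so
$$
\frac{1+2\beta}{1-2\epsilon}\le\frac{1+\beta}{1-2\epsilon-\beta}\le\frac{\kappa+2\epsilon\sqrt{\mu r/m}+\beta}{1-2\epsilon-\beta}.
$$
The remaining factor in the denominator of $\psi(\beta)$ lies in $(0,1]$. Hence $\psi_0\le\psi(\beta)$. ∎

## 6 Proof for Main Theorems

By Lemma 3, Theorem 1 reduces to showing that both fits are good. Let $\delta_{ij}$ be the indicator that position $(i,j)$ is sampled.

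### 6.1 Proof of Theorem 1(i)

Condition on everything computed before the fit, so that $R$ and $\mathcal Q$ are fixed. Then
$$
\mathcal Q\mathcal NR=\sum_{i,j}(\delta_{ij}-p')R_{ij}\,\mathcal Q(e_ie_j^T)
$$
is a sum of independent centered terms. Each $\|\mathcal Q(e_ie_j^T)\|_F$ is the norm of a row of the fixed factor. If $\nu_1$ is the largest such norm, then
$$
\mathbb E\|\mathcal Q\mathcal NR\|_F^2\le p'\nu_1^2\|R\|_F^2.
$$
By Markov's inequality, $\|\mathcal Q\mathcal NR\|_F\le2K\nu_1\sqrt{p'}\|R\|_F$ except with probability $1/(4K^2)$. This implies (4), since $\nu_1\le\nu$. A union bound over the two fits finishes the proof. ∎

### 6.2 Proof of Theorem 1(ii)

Now $\mathcal S$ depends on the sample, so we compare it with the fixed space $T=\{U_*A^T+BV_*^T\}$. Its dimension is at most $(m+n)r$, and its orthogonal projection $\mathcal P$ satisfies
$$
Z-\mathcal PZ=(I-U_*U_*^T)Z(I-V_*V_*^T).\tag{5}
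$$
Let $\nu_0=\max\{\|U_*\|_{2,\infty},\|V_*\|_{2,\infty}\}$ and $W_{ij}=\mathcal P(e_ie_j^T)$. By (5), $\|W_{ij}\|_F^2\le2\nu_0^2$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied to both signs). Let $Z_k$ be independent centered symmetric $d\times d$ matrices with $\|Z_k\|\le b$ and $\|\sum_k\mathbb EZ_k^2\|\le w$. Then, for $x>0$,
$$
\mathbb P\Big\{\Big\|\sum_kZ_k\Big\|\ge x\Big\}\le2d\exp\Big(-\frac{x^2/2}{w+bx/3}\Big).
$$

**Step 1: three events.** Define $f\in\mathbb R^n$ by $f_j=\frac1m\sum_i(\delta_{ij}-p')$, and consider
$$
\|f\|\le\tfrac12K\sqrt{p'},\tag{6}
$$
$$
\nu_0^{-1}\|\mathcal P\mathcal NG\|_F+3\|\mathcal NG\|_F\le2K\sqrt{p'}\,\|G\|_F,\tag{7}
$$
$$
\|\mathcal P\mathcal N\mathcal P\|\le K\nu_0\sqrt{p'}\quad\text{if }K\nu_0\le2\sqrt{p'}.\tag{8}
$$

Since $\mathbb E\|f\|^2\le np'/m\le p'$, (6) fails with probability at most $4/K^2$.

Given $G$, the computation in Section 6.1 bounds the root mean square of the left side of (7) by $(\sqrt2+3)\sqrt{p'}\|G\|_F$. So (7) fails with probability at most $5/K^2$.

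For (8), write $\mathcal P\mathcal N\mathcal P=\sum(\delta_{ij}-p')\,W_{ij}\otimes W_{ij}$ as an operator on $T$. Since $\sum W_{ij}\otimes W_{ij}=\mathcal P$, we may take $b=2\nu_0^2$ and $w=2p'\nu_0^2$. With $x=K\nu_0\sqrt{p'}\le2p'$, (8) fails with probability at most $2(m+n)re^{-3K^2/20}$.

These probabilities add up to at most the stated bound. From now on assume (6)–(8) and the hypotheses of the theorem.

**Step 2: $\nu$ is small.** Let $y$ be a column of $Y_t$, and apply (3) to $H=\mathbf 1y^T/\sqrt m$. Since $\beta<1$,
$$
K\nu\sqrt{p'}<\sigma^2\le p'+\sum_jf_jy_j^2\le p'+\nu\|f\|\le p'+\tfrac12K\nu\sqrt{p'}.
$$
Thus $K\nu\le2\sqrt{p'}$. In particular, $\theta\le\nu\le1/6$, and (8) gives $\|\mathcal P\mathcal N\mathcal P\|\le K\nu\sqrt{p'}\le2p'$.

**Step 3: matrices near $T$.** Let $\mathcal K=\{H:\|H-\mathcal PH\|_F\le3\nu\|H\|_F\}$. We claim that
$$
|\langle\mathcal NZ,H\rangle|\le2K\nu\sqrt{p'}\,\|Z\|_F\|H\|_F\qquad(H\in\mathcal K,\ Z\in\mathcal K\cup\{G\}).\tag{9}
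$$
For $Z=G$, split $H$ along $T$ and $T^\perp$ and use (7).

For $Z\in\mathcal K$, note that $\|\mathcal N\|\le1$ and $\mathcal N^2=(1-2p')\mathcal N+p'(1-p')\mathcal I$. Hence $\|\mathcal N\mathcal P\|^2=\|\mathcal P\mathcal N^2\mathcal P\|\le3p'$. Take $\|Z\|_F=\|H\|_F=1$ and split both matrices. As $K\ge12$,
$$
|\langle\mathcal NZ,H\rangle|\le\|\mathcal P\mathcal N\mathcal P\|+6\nu\|\mathcal N\mathcal P\|+9\nu^2\le\Big(K+6\sqrt3+\frac{18}K\Big)\nu\sqrt{p'}\le2K\nu\sqrt{p'}.
$$

**Step 4: both fits are good.** Suppose that a fit has $\vartheta\le3\nu$. By (5), $\mathcal S\subset\mathcal K$ and $L_*-\mathcal QL_*\in T$. So (9) applies to each of the three summands of $R$. Maximizing over $H\in\mathcal S$ with $\|H\|_F=1$ gives (4).

The first fit has $\vartheta=\theta\le\nu$, so it is good. By Lemma 3, the second has $\vartheta\le\frac52\cdot\frac6{\sqrt{35}}\,\nu\le3\nu$, so it is good too. ∎

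### 6.3 Proof of Theorem 2

In (a) and (b), take $\nu=\sqrt{\mu'r/n}$ and $K=\ell\sqrt{n/m}$. In (c), take $\nu=\sqrt{\mu'r/m}$ and $K=\ell$. In each case $\beta=C\kappa/\sqrt m$. Moreover, $K$ is at least a constant multiple of $\log m$, so the failure probabilities in Theorem 1 tend to zero. It remains to check the conditions on $\nu$.

In (a) they are assumed. In (c) they follow from (A1) and $\|Y_t\|_{2,\infty}\le\|V_*\|_{2,\infty}+\theta_{y,t}$, which comes from writing $Y_t=V_*V_*^TY_t+(I-V_*V_*^T)Y_t$.

In (b), the definition of $\mu'$ bounds the rows of $U_*$, $V_*$ and $Y_t$ by $\nu$. We must also show that $\theta_{y,1}\le\nu$. Write $\theta_{y,1}=\sin\varphi$ and $\|V_*^Te_1\|=\sin\chi$, with both angles in $[0,\pi/2]$. If $\chi\ge\varphi$, we are done. Otherwise write $e_1=v\sin\chi+v'\cos\chi$, with unit vectors $v$ in the range of $V_*$ and $v'$ orthogonal to it. Rotate $v$ toward $v'$ by $\varphi-\chi$. The rotated subspace is within angle $\varphi$ of the original one, and it contains a unit vector with first coordinate $\sin\varphi$. Hence $\sin\varphi\le\nu$. ∎

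Taking $K=\ell$ in (a) and (b) proves the first claim of Remark 3.

### 6.4 Proof of Example 1

All statements below hold with probability tending to one. Put $\eta=n^{-2}\log n$. By Hoeffding's inequality, at least a third of every row and column is observed. In particular, $\|L_1\|\le3$ and $d_1\le4$.

Let $B=\Pi_\Omega L_*$. The matrix $4B^TB$ is an average of $m$ independent matrices of Frobenius norm at most $4$, with mean $vv^T+\operatorname{diag}(v_j^2)$. By Chebyshev's inequality it is within $\eta$ of this mean.

The top eigenvalue $\lambda$ of the mean and its eigengap both tend to $1$. Its top unit eigenvector $y$ satisfies $v^Ty\to1$ and $(v^Ty)v_j=(\lambda-v_j^2)y_j$. Hence
$$
v_j=(b_0+b_1\tau_j)y_j,\qquad b_0\to1,\qquad 2nb_1\to1.
$$
A symmetric perturbation $E$ turns a top eigenvector by an angle whose sine is at most $2\|E\|$ divided by the eigengap (Davis and Kahan, 1970). So, after a choice of sign, $\|Y_1-y\|=O(\eta)$. In particular, $\theta_{y,1}\to0$, and the squared entries of $y$ and $Y_1$ lie in $[\frac1{3n},\frac2n]$.

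Solving the first fit row by row gives, uniformly in $i$,
$$
\sqrt m\,(\widetilde X_2)_i=b_0+b_1z_i+O(\eta),\qquad z_i=\frac{\sum_j\delta_{ij}\tau_jy_j^2}{\sum_j\delta_{ij}y_j^2}\in[-1,1],
$$
where $z_i=0$ for an empty row. The entries of $\widehat X_2$ therefore have magnitude $(1+o(1))/\sqrt m$, and $\mu'=2$ is admissible. Also
$$
\|\Pi_\Omega(xY_1^T)\|\ge\|\Pi_\Omega(xY_1^T)Y_1\|\ge\|x\|/9,
$$
and likewise for $\widehat X_2$. This is (A4) with $\sigma=1/9$.

The $z_i$ are independent and identically distributed. Let $\bar z=\mathbb Ez_i$. Since the denominator of $z_i$ is at most one,
$$
\operatorname{Var}z_i\ge\mathbb E\Big(\sum_j\delta_{ij}(\tau_j-\bar z)y_j^2\Big)^2\ge\frac14\sum_j(\tau_j-\bar z)^2y_j^4\ge\frac1{36n}.
$$
By Chebyshev's inequality, the empirical variance of the $z_i$ differs from $\operatorname{Var}z_i$ by $O(\eta)$, so it is at least $1/(64n)$. Since $u$ is constant and $\|\widetilde X_2\|\to1$,
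$$
d_2\ge\theta_{x,2}=\frac{\|(I-uu^T)\widetilde X_2\|}{\|\widetilde X_2\|}\ge\frac{b_1/(8\sqrt n)-O(\eta)}{1+o(1)}\ge\frac{n^{-3/2}}{20}\ge\frac{n^{-3/2}}{80}\,d_1.\qquad∎
$$
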